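# Can Any Estimator Improve on the Consistency of SAA for Stochastic MPCC Problems with Merely Integrable Data?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sur proved that sample average approximation (SAA) is consistent for C- and A-stationarity of stochastic programs with complementarity constraints, provided the data are integrable and there is no abnormal multiplier. We prove matching lower bounds for arbitrary estimators. The data are continuously differentiable on a closed ball, and only integrability is assumed of their law.

First, if any estimator is consistent for a solution concept on a class of problems, then so is a fixed function of the SAA problem. Second, when there are at most as many complementarity pairs as variables, every procedure that finds all regular C- or A-stationary points accumulates at every interior Fritz John point of that type, for a generic law with any prescribed mean. Third, on an open class of feasible problems with interior minimizers, global minimizers can be estimated if and only if none of them has an abnormal multiplier of strong type. They are then all M-stationary. These obstructions disappear under any prescribed moment condition beyond the first, where no constraint qualification is needed.

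**Key Words:** Stochastic programming with complementarity constraints, C-stationarity, A-stationarity, Sample average approximation, Consistency, Lower bounds.

## 1 Introduction

We study the stochastic mathematical program with complementarity constraints (SMPCC)

$$\min_{x\in X}\ E[f(x,\xi)]\quad\text{subject to}\quad 0\le E[G(x,\xi)]\perp E[H(x,\xi)]\ge0. \tag{1.1}$$

Here $f$ is real valued, $G$ and $H$ take values in $\mathbb R^l$, and all three are continuously differentiable in $x$. The closed ball $X\subset\mathbb R^n$ localizes the problem, and stationarity is considered only in its interior $X^\circ$. The model goes back to Birbil, Gürkan and Listes [3].

The SAA method replaces the expectations by sample means. Its convergence under equilibrium constraints was analysed by Shapiro [17] and by Ralph and Xu [13]. Tian and Royset [20] recently obtained consistency of stationary points for classes of nonsmooth integrands. Lower bounds for arbitrary estimators, such as those of Duchi and Ruan [6] and Yang and Yuan [21], concern rates in problems with a known feasible set. In (1.1) the feasible set is unknown, and consistency itself is in question.

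Problem (1.1) has several stationarity concepts, among them strong (S-), M-, C- and A-stationarity [7, 8, 15, 22]. Local minimizers are strongly stationary under the linear independence condition SMPCC-LICQ, which is generic [16]. Nevertheless, Sur [18] showed that strongly stationary SAA points can have limits that are not strongly stationary. In [19] he proved that cluster points of C- or A-type Fritz John points of the SAA problems are stationary of the same type. He assumed integrable bounds and Lipschitz constants, and the absence of nonzero abnormal multipliers (NNAMCQ). He also exhibited global minimizers that are C- or A-stationary but not M-stationary, proposed SAA for such problems, and asked whether SAA is efficient under SMPCC-LICQ.

We determine how much of this is a limitation of SAA and how much is shared by every method. Under the integrability assumption of [19] we prove the following.

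* A solution concept can be estimated on a class of problems if and only if it has a selection that is stable under limits. A function of the SAA problem alone then suffices (Theorem 3.1).
* If $l\le n$, the Fritz John set is the smallest limit set that can be guaranteed by a procedure which finds all regular stationary points. Thus the NNAMCQ of [19] cannot be weakened for any such procedure, except at points that are stationary for every objective (Theorem 3.2 and Corollary 3.1).
* On open classes of feasible problems with interior minimizers, the strong type of NNAMCQ is necessary and sufficient for estimating global minimizers. No class satisfying it contains a minimizer of the kind exhibited in [19] (Theorem 3.3).

Theorem 3.4 shows that any prescribed improvement of integrability removes these obstructions.

The closest statistical result is due to Dembo and Peres [5]. They characterized the pairs of sets of means that can be told apart with finitely many errors. The criterion is separation by open sets under a first moment, and by $F_\sigma$ sets under a moment of order $p>1$. The contrast between first and higher moments is theirs. An optimization problem, however, can have many correct answers, and Example 2.2 shows that estimation can be impossible although any two problems share one. Theorem 3.1 covers this set-valued situation. We also use the device of Bahadur and Savage [2], who move a mean by a rare large observation, and the least-index rule of Cover [4].

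Section **2** contains the definitions, two perturbation lemmas and two examples. Section **3** proves the four theorems, and Section **4** gives concluding remarks.

## 2 Stationarity Concepts and Regular Points

Let $\mathbb B=C^1(X,\mathbb R^{1+2l})$, a separable Banach space under $\|\theta\|=\max_X|\theta|+\max_X|\theta'|$. We write $\theta=(\varphi,c)$ with $c=(c^G,c^H)=(c_1,\dots,c_{2l})$, and identify $\theta$ with the problem

$$\min_{x\in X}\varphi(x)\quad\text{subject to}\quad c(x)\in D:=\{(a,b)\in\mathbb R^l\times\mathbb R^l:0\le a\perp b\ge0\}.$$

Define four closed cones in the plane:

$$Q_S=\mathbb R^2_+,\qquad Q_M=Q_S\cup\{ab=0\},\qquad Q_C=\{ab\ge0\},\qquad Q_A=\{\max(a,b)\ge0\}.$$

Throughout, $T\in\{S,M,C,A\}$. We put $\bar T=M$ if $T=S$, and $\bar T=T$ otherwise.

**Definition 2.1.** Let $x\in X^\circ$ be feasible. A vector $\lambda=(\lambda^G,\lambda^H)\in\mathbb R^{2l}$ is *$T$-signed* at $x$ if

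i) $\lambda_j=0$ whenever $c_j(x)>0$;

ii) $(\lambda_i^G,\lambda_i^H)\in Q_T$ for every biactive pair, that is, whenever $c_i^G(x)=c_i^H(x)=0$.

The point $x$ is a *$T$-type Fritz John point* if $\lambda_0\nabla\varphi(x)=c'(x)^\top\lambda$ for some $\lambda_0\ge0$ and some $T$-signed $\lambda$, not both zero. It is *$T$-stationary* if one can take $\lambda_0=1$. The sets of these points are denoted by $FJ_T(\theta)$ and $St_T(\theta)$.

**Definition 2.2.** *$T$-type NNAMCQ* holds at $x$ if no nonzero $T$-signed $\lambda$ satisfies $c'(x)^\top\lambda=0$. *SMPCC-LICQ* holds at $x$ if the gradients of the active $c_j$ are linearly independent.

**Definition 2.3.** A $T$-stationary point $x$ with active set $J$ is *regular* if

i) SMPCC-LICQ holds at $x$;

ii) both multipliers of every biactive pair are nonzero;

iii) $x$ is a strict local minimizer of $\varphi$ on $\{c_J=0\}$.

By ii), regular M-stationary and regular S-stationary points are the same. The first lemma collects standard facts; compare [15, 19].

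**Lemma 2.1.** Let $U\subset\mathbb R^n$ be open.

a) If $\theta_k\to\theta$, $x_k\in FJ_T(\theta_k)$ and $x_k\to x\in X^\circ$, then $x\in FJ_{\bar T}(\theta)$.

b) If $U$ contains a regular $T$-stationary point of $\theta$, then $U$ meets $St_T(\tilde\theta)$ for all $\tilde\theta$ near $\theta$.

c) The set $\{(\theta,x):x\in St_T(\theta)\cap U\}$ is a countable union of closed subsets of $\mathbb B\times X$. The same holds for $FJ_T$.

**Proof.** a) The cone $Q_{\bar T}$ contains both axes. So $\lambda$ is $\bar T$-signed exactly when $\lambda_jc_j(x)=0$ for all $j$ and $(\lambda_i^G,\lambda_i^H)\in Q_{\bar T}$ for all $i$. These conditions are closed. Normalize $|(\lambda_0,\lambda)|=1$ and pass to a convergent subsequence.

b) Let $x$ be the regular point, and let $(\varphi^k,c^k)\to\theta$. By linear independence and the implicit function theorem, $c^k_J$ has zeros converging to $x$. Minimize $\varphi^k$ over the zeros of $c_J^k$ in a small fixed closed ball about $x$. By iii), the minimizers converge to $x$. For large $k$, the other constraints are positive there, and the Lagrange multipliers exist and converge to those of $x$. By ii), the biactive multipliers keep their signs.

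c) Fix an active set and an integer $r$. Require that the inactive constraints be at least $1/r$, that $\operatorname{dist}(x,\mathbb R^n\setminus(U\cap X^\circ))\ge1/r$, and that some multiplier have $|\lambda|\le r$. This defines a closed set, and these sets exhaust the graph. For $FJ_T$, use $|(\lambda_0,\lambda)|=1$. ∎

Fix a smooth $\chi:\mathbb R^n\to[0,1]$ with $\chi(z)=1$ for $|z|\le1$ and $\chi(z)=0$ for $|z|\ge2$. If $u$ is $C^1$ with $u(x)=0$ and $\nabla u(x)=0$, the product rule shows that, as $t\downarrow0$,

$$\chi((\cdot-x)/t)\,u\quad\text{has supremum norm }o(t)\text{ and }C^1\text{ norm }o(1). \tag{2.1}$$

**Lemma 2.2.** Let $l\le n$ and $x\in FJ_{\bar T}(\theta)$. Every neighbourhood of $\theta$ contains a problem for which $x$ is a regular $T$-stationary point.

**Proof.** We may assume $T=\bar T$. We make finitely many perturbations, each as small as we please.

*Step 1: Stationarity.* If $\lambda_0=0$, add $\varepsilon\lambda_j|\lambda|^{-2}\nabla\varphi(x)^\top(\cdot-x)$ to each $c_j$. Then $c'(x)^\top\lambda=\varepsilon\nabla\varphi(x)$. So we may assume that $x$ is $T$-stationary, with a multiplier again called $\lambda$.

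*Step 2: General position.* Add to each $c_j$ a small affine function $\ell_j$ vanishing at $x$, so that any $n$ or fewer of the gradients $\nabla c_j(x)$ are independent. Add $\sum_j\lambda_j\ell_j$ to $\varphi$. Stationarity is preserved.

*Step 3: Linear independence.* Call a pair *double* if both its multipliers are nonzero, and choose a $T$-stationary multiplier $\lambda$ with the fewest double pairs. Let $J$ consist of both members of each double pair and one active member of each other pair, chosen so that $J$ contains the support of $\lambda$.

Suppose that $c'(x)^\top\kappa=0$ for some $\kappa\ne0$ supported on $J$. The other pairs contribute at most $l\le n$ gradients, so $\kappa$ has a nonzero entry in a double pair. Move $\lambda$ along $\kappa$ or $-\kappa$ until an entry of a double pair first vanishes. The resulting multiplier is $T$-signed, because no entry of a double pair has crossed zero and $Q_T$ contains the axes. It has fewer double pairs, a contradiction.

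Thus the gradients indexed by $J$ are independent. Add a small positive constant to each $c_j$ with $j\notin J$. The point $x$ stays feasible, its active set is $J$, and i) and ii) of Definition 2.3 hold.

*Step 4: Strict minimality.* Put $L=\varphi-\lambda^\top c$, so that $\nabla L(x)=0$. Replace $\varphi$ by

$$\varphi-\chi((\cdot-x)/t)\,(L-L(x))+t|\cdot-x|^2.$$

This change is small by (2.1), and it preserves the gradient at $x$. On $\{c_J=0\}$ near $x$, the new objective equals $L(x)+t|\cdot-x|^2$. This gives iii). ∎

In the next two examples $n=l=1$ and $X=[-2,2]$, and the four stationarity concepts coincide.

**Example 2.1.** Let $\xi$ be real with mean $\mu\ge0$, and let

$$f=(x-1)^2,\qquad G=x^3+\xi x,\qquad H=(x-1)^2+\xi.$$

For $\mu>0$ the only feasible point is $0$, and it is stationary. For $\mu=0$ the feasible points are $0$ and $1$. The point $1$ is stationary, while $0$ is only a Fritz John point. Each problem therefore has exactly one stationary point, its global minimizer, and this point jumps at $\mu=0$.

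**Example 2.2.** Let $p=x^3-x$, and let $e_{-1},e_0,e_1$ be the quadratic Lagrange basis for the nodes $-1,0,1$. Let $\xi\in\mathbb R^2$ have mean $\mu$ with $0\le\mu_2\le\mu_1$, and put

$$f=\int_0^x(e_{-1}+\xi_1e_0+\xi_2e_1),\qquad G=p\,(p^2+\xi_1e_{-1}^2+\xi_2e_0^2),\qquad H=1.$$

The feasible set is always $\{-1,0,1\}$. A feasible point is stationary exactly when $(c^G)'\ne0$ or $\varphi'=0$ there. Hence the stationary set is

$$\{0,1\}\ \text{ if }\mu=0,\qquad \{-1,1\}\ \text{ if }\mu_1>0=\mu_2,\qquad \{-1,0\}\ \text{ if }\mu_2>0.$$

Any two of these problems share a stationary point. Yet one cannot select a stationary point $\sigma(\mu)$ so that all limits of selected points are stationary. Such a selection would avoid $-1$ on a neighbourhood of $\mu=0$. Near a point of that neighbourhood with $\mu_1>0=\mu_2$, it would also avoid $0$. At nearby parameters with $\mu_2>0$, no choice is left.

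**Remark 1.** Theorem 3.1 will show that in neither example is any estimator consistent for all integrable laws with the stated means. Theorem 3.4 will give consistent estimators for both under, for instance, $E[|\xi|\log\log(16+|\xi|)]<\infty$.

## 3 Consistency of Arbitrary Estimators

Regard $Z=(f(\cdot,\xi),G(\cdot,\xi),H(\cdot,\xi))$ as a random element of $\mathbb B$. When imposed on $X$, the integrable bounds and Lipschitz constants of [19, Assumption 3.1] amount to the following.

**Assumption 3.1.** $Z$ is measurable and $E\|Z\|<\infty$.

We call the law of such a $Z$ *integrable*. The true problem is $\theta=EZ$. For independent copies $Z^1,Z^2,\dots$, the SAA problem is $\bar Z_N=N^{-1}\sum_{k\le N}Z^k$. The strong law in separable Banach spaces [10, Corollary 7.10] gives $\bar Z_N\to\theta$ almost surely (a.s.).

An *estimator* is a sequence of points $x^N\in X$, each a Borel function of $Z^1,\dots,Z^N$ and an independent random seed. This fits the model with known functions and an unknown law of $\xi$: take $\xi$ real and let $\xi\mapsto Z$ be a fixed Borel isomorphism onto $\mathbb B$.

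To compare laws, let $\mathcal L$ be the space of Bochner integrable maps $V:[0,1]\to\mathbb B$, modulo equality almost everywhere. Every integrable law is the law of some $V$. Put

$$\delta(V,V')=\operatorname{Leb}\{V\ne V'\},\qquad \rho(V,V')=\delta(V,V')+\int\|V-V'\|.$$

The metric $\rho$ is complete. Indeed, a Cauchy sequence has an $L^1$ limit. A subsequence with summable $\delta$-increments is eventually constant at almost every point, so it also converges to that limit in $\delta$. Topological terms refer to $\rho$ unless stated otherwise. The set $\mathcal L_\theta$ of maps with mean $\theta$ is closed and nonempty.

We use two observations. First, by coupling the samples, the probability of an event determined by $N$ observations and the seed changes by at most $N\delta(V,V')$ when $V$ is replaced by $V'$. Second, for $b\in\mathbb B$ and $0<p<1$, the map $V^{b,p}=V+p^{-1}b\,1_{[0,p]}$ satisfies

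$$\int V^{b,p}=\int V+b,\qquad \delta(V,V^{b,p})\le p,\qquad \rho(V,V^{b,p})\le p+\|b\|. \tag{3.1}$$

**Lemma 3.1.** Let $\mathcal O$ be a countable family of $\delta$-open subsets of $\mathcal L$. There is a $G_\delta$ set $\mathcal G\subset\mathcal L$ such that

a) $\mathcal G\cap\mathcal L_\theta$ is dense in $\mathcal L_\theta$ for every $\theta\in\mathbb B$;

b) $\mathcal G\cap\operatorname{cl}O\subset O$ for every $O\in\mathcal O$.

**Proof.** Each $O\in\mathcal O$ is also $\rho$-open. Let $\mathcal G$ be the complement of the union of the boundaries $\partial O$. It is a $G_\delta$ set and satisfies b).

By Baire's theorem, a) follows if each closed set $\partial O\cap\mathcal L_\theta$ has empty interior in $\mathcal L_\theta$. Take $V$ in this set and $r>0$. Choose $W\in O$ with $\rho(V,W)<r$, and put $b=\theta-\int W$, so that $\|b\|<r$. Since $O$ is $\delta$-open, $W^{b,p}\in O$ for some $p<r$. By (3.1), this map lies in $\mathcal L_\theta\setminus\partial O$ and within $3r$ of $V$. ∎

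We also need two selection theorems.

* *Michael* [12, Theorem 1.1]. A lower semicontinuous map from a paracompact space to the nonempty closed subsets of a complete metric space contains an upper semicontinuous map with nonempty compact values.
* *Measurable selection* [14, Corollary 14.6]. A measurable map with nonempty closed values in $\mathbb R^n$ has a measurable selection.

Let $\Theta\subset\mathbb B$ be a nonempty class of problems. A *solution concept* assigns a nonempty set $\Sigma(\theta)\subset X$ to each $\theta\in\Theta$. Examples are the $T$-stationary points and the global minimizers. No regularity of $\Theta$ or $\Sigma$ is assumed.

**Theorem 3.1.** The following statements are equivalent.

a) Some estimator satisfies $\operatorname{dist}(x^N,\Sigma(\theta))\to0$ in probability for every integrable law with mean $\theta\in\Theta$.

b) There is a map $\sigma:\Theta\to X$ such that $\operatorname{dist}(\sigma(\theta_k),\Sigma(\theta))\to0$ whenever $\theta_k\to\theta$ in $\Theta$.

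c) There is a Borel map $\hat\sigma:\mathbb B\to X$, with $\hat\sigma(\theta)\in\operatorname{cl}\Sigma(\theta)$ on $\Theta$, such that $\operatorname{dist}(\hat\sigma(\bar Z_N),\Sigma(\theta))\to0$ a.s. for every integrable law with mean $\theta\in\Theta$.

**Proof.** Consider a fourth statement.

d) There is a set-valued map $R$ from $\mathbb B$ to $X$ with closed graph and nonempty values such that $R(\theta)\subset\operatorname{cl}\Sigma(\theta)$ on $\Theta$.

Assume d). Since $X$ is compact, $R$ is measurable and has a Borel selection $\hat\sigma$. If $\theta_k\to\theta$ in $\mathbb B$, every cluster point of $\hat\sigma(\theta_k)$ lies in $R(\theta)$. This gives b) and, by the strong law, c). Clearly c) implies a).

Assume b). For $\theta\notin\operatorname{cl}\Theta$, choose $\tilde\theta\in\Theta$ with $\|\tilde\theta-\theta\|\le2\operatorname{dist}(\theta,\Theta)$, and put $\sigma(\theta)=\sigma(\tilde\theta)$. The extended map has a dense domain, and the closure of its graph satisfies d).

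It remains to prove that a) implies d).

*Step 1: Limit laws.* Let $\mathcal P$ be the compact metrizable space of probability measures on $X$ with the weak topology. Let $\mu_N(V)\in\mathcal P$ be the law of $x^N$ under $V$, and let $\operatorname{Cl}(V)\neq\emptyset$ be the set of cluster points of this sequence. For $W$ in a countable base of $\mathcal P$ and $k\in\mathbb N$, the set

$$O_{W,k}=\{V:\mu_N(V)\in W\text{ for some }N\ge k\}$$

is $\delta$-open. Let $\mathcal G$ be given by Lemma 3.1 for this family.

The map $\operatorname{Cl}$ has closed graph over $\mathcal G$. To see this, let $V_j\to V\in\mathcal G$ and $\operatorname{Cl}(V_j)\ni\nu_j\to\nu$. If $\nu\in W$, then $V_j\in O_{W,k}$ for all large $j$ and all $k$. Lemma 3.1 b) gives $V\in O_{W,k}$ for all $k$. Hence $\nu\in\operatorname{Cl}(V)$.

*Step 2: Choosing laws for each problem.* The $G_\delta$ set $\mathcal G$ is completely metrizable, and the sets $\mathcal G\cap\mathcal L_\theta$ are nonempty and closed in it. They depend lower semicontinuously on $\theta$. Indeed, if $V\in\mathcal L_\theta$ and $\|\tilde\theta-\theta\|<r$, then the open $r$-ball about $V$ meets $\mathcal L_{\tilde\theta}$ by (3.1). By Lemma 3.1 a), it meets $\mathcal G\cap\mathcal L_{\tilde\theta}$.

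Michael's theorem now gives nonempty compact sets $\Lambda(\theta)\subset\mathcal G\cap\mathcal L_\theta$ that depend upper semicontinuously on $\theta\in\mathbb B$.

*Step 3: From measures to points.* For each $j$, fix a partition of $X$ into $m_j$ Borel sets of diameter at most $1/j$. Put $a_j=(m_1\cdots m_j)^{-1}$ and

$$K(\nu)=\{x\in X:\nu(\bar B(x,1/j))\ge a_j\text{ for all }j\},$$

where $\bar B$ denotes a closed ball. Then $K(\nu)\subset\operatorname{supp}\nu$. The graph of $K$ is closed, because $(x,\nu)\mapsto\nu(\bar B(x,r))$ is upper semicontinuous.

Also $K(\nu)\ne\emptyset$. Choose successively a cell $E_j$ of the $j$-th partition with $\nu(E_1\cap\dots\cap E_j)\ge a_j$. The closures of these nested nonempty intersections have a common point, and it belongs to $K(\nu)$.

*Step 4: Composition.* Define the nonempty set

$$R(\theta)=\bigcup_{V\in\Lambda(\theta)}\ \bigcup_{\nu\in\operatorname{Cl}(V)}K(\nu).$$

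Let $\theta_k\to\theta$ and $R(\theta_k)\ni x_k\to x$, with corresponding $V_k$ and $\nu_k$. By Step 2 and the compactness of $\mathcal P$, along a subsequence $V_k\to V\in\Lambda(\theta)$ and $\nu_k\to\nu$. Steps 1 and 3 give $\nu\in\operatorname{Cl}(V)$ and $x\in K(\nu)$. Thus $R$ has closed graph.

Finally, if $\theta\in\Theta$ and $V\in\mathcal L_\theta$, then a) implies that every $\nu\in\operatorname{Cl}(V)$ is supported in $\operatorname{cl}\Sigma(\theta)$. This proves d). ∎

The proof works in any separable Banach space. Applied to $\xi\in\mathbb R$ or $\xi\in\mathbb R^2$ in place of $Z\in\mathbb B$, it gives the negative assertion of Remark 1.

The theorems of [19] concern all Fritz John points of the SAA problems, so we next allow a procedure to return a set. A *set estimator* is a sequence $\hat S_N\subset X$, depending on $N$ observations and a seed, such that $\{\hat S_N\cap U\ne\emptyset\}$ is a Borel event for each open $U$. We write $\operatorname{Limsup}\hat S_N$ for the set of points each of whose neighbourhoods meets infinitely many $\hat S_N$.

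Call a set estimator *$T$-complete* if $\operatorname{dist}(x,\hat S_N)\to0$ in probability for every integrable law and every regular $T$-stationary point $x$ of its mean. It is not required to find any degenerate point.

**Theorem 3.2.** Let $l\le n$.

a) For every $T$-complete set estimator and every $\theta\in\mathbb B$, there is a dense $G_\delta$ set of $V\in\mathcal L_\theta$ under which

$$\operatorname{Limsup}\hat S_N\supset FJ_{\bar T}(\theta)\quad\text{a.s.}$$

b) The SAA estimators $St_T(\bar Z_N)$ and $FJ_T(\bar Z_N)$ are $T$-complete. For every integrable law with mean $\theta$, they satisfy

$$X^\circ\cap\operatorname{Limsup}\hat S_N\subset FJ_{\bar T}(\theta)\quad\text{a.s.}$$

**Proof.** Part b), including measurability, follows from Lemma 2.1 and the strong law. For a), apply Lemma 3.1 to the $\delta$-open sets

$$O_{U,k}=\{V:P_V(\hat S_N\cap U\ne\emptyset)>1-1/k\text{ for some }N\ge k\},$$

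where $U$ ranges over a countable base of $\mathbb R^n$.

Let $V\in\mathcal G\cap\mathcal L_\theta$, and suppose that $U$ contains a point $x\in FJ_{\bar T}(\theta)$. Lemma 2.2 gives problems $\theta_j\to\theta$ for which $x$ is a regular $T$-stationary point. By (3.1), there are $V_j\in\mathcal L_{\theta_j}$ with $V_j\to V$. Completeness of the estimator gives $V_j\in O_{U,k}$ for all $j$ and $k$. Hence $V\in O_{U,k}$ for all $k$, and

$$P_V(\hat S_N\cap U\ne\emptyset\text{ infinitely often})\ge\limsup_NP_V(\hat S_N\cap U\ne\emptyset)=1.$$

Intersecting these countably many events proves a). ∎

**Corollary 3.1.** Let $l\le n$ and $T\in\{M,C,A\}$. Fix constraints $c$ and a feasible $x\in X^\circ$. The following statements are equivalent.

a) Some $T$-complete set estimator has this property: for every $\varphi$ and every integrable law with mean $(\varphi,c)$, almost surely $x\in\operatorname{Limsup}\hat S_N$ implies that $x$ is $T$-stationary.

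b) $T$-type NNAMCQ holds at $x$, or $x$ is $T$-stationary for every objective.

**Proof.** Under b), the point $x$ is $T$-stationary whenever it is a $T$-type Fritz John point, so SAA satisfies a). If b) fails, choose $\varphi$ for which $x$ is not $T$-stationary. It is still a $T$-type Fritz John point, with $\lambda_0=0$, and Theorem 3.2 a) contradicts a). ∎

For $T=S$, Theorem 3.2 extends the inconsistency found in [18] to every S-complete procedure. For a generic law, such a procedure accumulates at all M-stationary points, even when SMPCC-LICQ holds.

We turn to global minimizers. Let $v(\theta)$ denote the optimal value. It is lower semicontinuous, by compactness of $X$.

**Theorem 3.3.** Let $\Theta\subset\mathbb B$ be a nonempty open class of feasible problems whose global minimizers lie in $X^\circ$. The following statements are equivalent.

a) Some estimator is consistent for global minimizers on $\Theta$, in the sense of Theorem 3.1 a).

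b) For every integrable law with mean $\theta\in\Theta$, almost surely the SAA problem is feasible for large $N$ and every cluster point of its global minimizers is a global minimizer of $\theta$.

c) S-type NNAMCQ holds at every global minimizer of every problem in $\Theta$.

If they hold, every global minimizer of every problem in $\Theta$ is M-stationary.

**Proof.** We show that each statement is equivalent to continuity of $v$ on $\Theta$.

*Step 1: Statements a) and b).* If $v$ is continuous, the minimizer map has closed graph over $\Theta$, and the strong law gives b). The minimizer map is always measurable, since the optimal value over each closed subset of $X$ is lower semicontinuous in $\theta$. A Borel selection therefore shows that b) implies a).

Assume a), and take $\sigma$ from Theorem 3.1 b). Constant sequences show that $\sigma$ selects minimizers. Let $\theta_k\to\theta\in\Theta$, and let $x^*$ minimize $\theta$. Put $e=(\varepsilon|\cdot-x^*|^2,0)$, with $\varepsilon>0$ so small that $\theta+e\in\Theta$. The only minimizer of $\theta+e$ is $x^*$, so $\sigma(\theta_k+e)\to x^*$. These points are feasible for $\theta_k$. Hence $\limsup v(\theta_k)\le v(\theta)$, and $v$ is continuous.

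*Step 2: Continuity implies M-stationarity.* Translate a global minimizer of $\theta\in\Theta$ to $0$, and write $v^*=\varphi(0)$. Near $c(0)$, the set $D$ coincides with $c(0)+D_0$, where $D_0$ is its closed tangent cone. We claim that

$$\nabla\varphi(0)^\top d\ge0\quad\text{whenever }c'(0)d\in D_0. \tag{3.2}$$

Suppose that $d$ violates (3.2). Choose $r>0$ with $\nabla\varphi(0)^\top z<0$ on $\bar B(d,2r)$. For small $t>0$, the ball $K_t=\bar B(td,2rt)$ lies in $X$ and $\max_{K_t}\varphi<v^*$. Put

$$e_t=c(0)+tc'(0)d-c(td)=o(t),\qquad c^s(x)=c(x)+s\,\chi\Big(\frac{x-td}{rt}\Big)e_t\quad(0\le s\le1).$$

For small $t$, all problems $(\varphi,c^s)$ lie in $\Theta$. Their feasible sets agree with that of $\theta$ outside $K_t$. So each optimal value is either $v^*$ or at most $\max_{K_t}\varphi$. The first case holds at $s=0$. The second holds at $s=1$, where $td$ is feasible. This contradicts the intermediate value theorem and proves (3.2).

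Thus $0$ is a local minimizer of the linearized problem. Local minimizers of an MPCC with affine constraint functions are M-stationary [8, 22], and the two problems have the same stationarity conditions at $0$.

*Step 3: Continuity implies c).* We isolate the minimizer and then remove it, as in the stability theory of feasible sets [9]. Keep the notation of Step 2. Suppose that $\lambda$ is S-signed, $|\lambda|=1$ and $c'(0)^\top\lambda=0$. The sign conditions give $\lambda^\top c(0)=0$, and $\lambda^\top y\ge0$ for all $y\in D$ near $c(0)$. For $0\le s\le t^2$, define

$$\tilde\varphi(x)=\varphi(x)-\eta t\,\chi(x/t),\qquad c^s(x)=c(x)-\chi\Big(\frac{x}{2t}\Big)\big(\lambda^\top c(x)+|x|^2+s\big)\lambda.$$

Fix $\eta>0$ sufficiently small. By (2.1), all these problems lie in $\Theta$ for small $t$, and $\max_X|c^s-c|=o(t)$ uniformly in $s$.

For $s=0$ the origin is feasible, with objective value $v^*-\eta t$. By continuity of $v$, some problem with $s\in(0,t^2]$ has a feasible point $x_t$ with $\tilde\varphi(x_t)\le v^*-\eta t/2$.

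For $|x|\le2t$ we have $\lambda^\top c^s(x)=-|x|^2-s<0$, so $|x_t|>2t$. Hence $\varphi(x_t)\le v^*-\eta t/2$, and $x_t$ is infeasible for $\theta$. This forces $|x_t|\le4t$. Moreover $\operatorname{dist}(c(x_t),D)=o(t)$. A cluster point $d$ of $x_t/t$ as $t\downarrow0$ therefore satisfies $c'(0)d\in D_0$ and $\nabla\varphi(0)^\top d\le-\eta/2$. This contradicts (3.2).

*Step 4: Statement c) implies continuity.* Otherwise there are $\theta_k=(\varphi^k,c^k)\to\theta\in\Theta$ and $\eta>0$ with $v(\theta_k)\ge v(\theta)+\eta$. Let $x^*$ minimize $\theta$. Choose $K=\bar B(x^*,2r)\subset X^\circ$ so small that $\max_K\varphi^k<v(\theta_k)$ for large $k$. Then $d_k(x)=\operatorname{dist}(c^k(x),D)$ is positive on $K$.

Put $w=\chi((\cdot-x^*)/r)$, let $x_k$ maximize $w/d_k$ on $K$, and set

$$s_k=\frac{d_k(x_k)}{w(x_k)}\le d_k(x^*)\to0,\qquad w_k(x)=w(x)e^{-|x-x_k|^2}.$$

Then $s_kw_k\le d_k$ on $X$, and within $K$ equality holds only at $x_k$. Let $y_k$ be a nearest point of $D$ to $c^k(x_k)$, and put

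$$u_k=\frac{c^k(x_k)-y_k}{d_k(x_k)},\qquad \tilde c^k=c^k-s_kw_ku_k.$$

The problems $(\varphi^k,\tilde c^k)$ converge to $\theta$, so they lie in $\Theta$ for large $k$. Their only feasible point in $K$ is $x_k$, where $\tilde c^k(x_k)=y_k$. Outside $K$ the constraints are unchanged. Thus $x_k$ is a global minimizer.

The function $|c^k(x)-y_k|-s_kw_k(x)$ is nonnegative, vanishes at $x_k$, and is differentiable there. Its gradient at $x_k$ is $(\tilde c^k)'(x_k)^\top u_k$, which is therefore zero. Since $y_k$ is a nearest point, $u_k^\top z\le0$ for every direction $z$ tangent to $D$ at $y_k$. Testing coordinate directions shows that the unit vector $-u_k$ is S-signed. This contradicts c). ∎

**Remark 2.** Example 2.1 of [19] takes the form (1.1) if we replace its inequality $x_1^3\le0$ by $0\le-x_1^3\perp x_3\ge0$ and add $x_3$ to the objective. The origin remains the global minimizer, and the original pair still has the multipliers $(-2,-2)$. It is not M-stationary. Hence on every class as in Theorem 3.3 that contains this problem, every estimator of global minimizers is inconsistent for some integrable law.

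The last theorem shows that the lower bounds hold only at the level of integrability assumed in [19].

**Theorem 3.4.** Fix $T$ and a nondecreasing unbounded function $\psi:[0,\infty)\to[1,\infty)$. There are estimators $x^N$, $y^N$ and a set estimator $\hat S_N$ such that, for every law with $E[\|Z\|\psi(\|Z\|)]<\infty$ and mean $\theta$, the following hold a.s.

a) If $St_T(\theta)\ne\emptyset$, every cluster point of $x^N$ is $T$-stationary.

b) If $\theta$ is feasible, every cluster point of $y^N$ is a global minimizer.

c) $\operatorname{dist}(x,\hat S_N)\to0$ for every regular $T$-stationary $x$, and $\operatorname{Limsup}\hat S_N\subset\operatorname{cl}St_T(\theta)$.

**Proof.** *Step 1: A confidence ball.* For $N\ge2$, put $k=\lfloor N/2\rfloor$, $\tau=N^{1/4}$ and $Y^i=Z^i1\{\|Z^i\|\le\tau\}$. Let $b_N$ and $b_N'$ be the averages of $Y^1,\dots,Y^k$ and of $Y^{k+1},\dots,Y^{2k}$. Define

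$$\varepsilon_N=\|b_N-b_N'\|+2N^{-1/8}+1/\psi(\tau).$$

For each fixed $r$, the strong law bounds the upper limit of the truncation error in either average by $2E[\|Z\|;\|Z\|>r]$. Letting $r\to\infty$ gives $b_N,b_N'\to\theta$ and $\varepsilon_N\to0$ a.s.

McDiarmid's inequality [11] states that a function of $m$ independent variables, which changes by at most $a$ when one variable changes, deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(ma^2))$. Apply it to $\|b_N-EY^1\|$ and $\|b_N-b_N'\|$, with $m=2k$, $a=2\tau/k$ and $t=N^{-1/8}$. The bound $2\exp(-kN^{-3/4}/4)$ is summable. Jensen's inequality gives $E\|b_N-EY^1\|\le E\|b_N-b_N'\|$. So, by the Borel–Cantelli lemma, a.s. for large $N$,

$$\|b_N-EY^1\|\le\|b_N-b_N'\|+2N^{-1/8}.$$

Also $\|\theta-EY^1\|\le E[\|Z\|\psi(\|Z\|);\|Z\|>\tau]/\psi(\tau)<1/\psi(\tau)$ for large $N$. Thus the open ball $\mathcal B_N\subset\mathbb B$ with centre $b_N$ and radius $\varepsilon_N$ a.s. contains $\theta$ for all large $N$.

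*Step 2: Part a).* For open $U$, write the graph of $St_T\cap U$ as a union of closed sets $\Gamma_1,\Gamma_2,\dots$, using Lemma 2.1 c). Fix a dense sequence in each nonempty $\Gamma_j$. Take the least $j$ for which $\Gamma_j$ meets $\mathcal B_N\times X$. Let $x_U^N$ be the $X$-component of the first term of its sequence that lies in $\mathcal B_N\times X$. If there is no such $j$, return the centre of $X$. This rule is Borel.

Suppose that $St_T(\theta)\cap U\ne\emptyset$. Each $\Gamma_j$ has closed projection to $\mathbb B$, since $X$ is compact. By Step 1, the chosen index is eventually the least $j$ whose projection contains $\theta$. As $\Gamma_j$ is closed, every cluster point of $x_U^N$ lies in $St_T(\theta)\cap U$. Taking $U=\mathbb R^n$ proves a).

*Step 3: Part b).* Write $b_N=(\varphi^N,c^N)$. Let $y^N$ be a Borel choice of minimizer of $\varphi^N$ over $\{x\in X:\operatorname{dist}(c^N(x),D)\le\varepsilon_N\}$, or the centre of $X$ if this set is empty. The set eventually contains the true feasible set. By uniform convergence, every cluster point of $y^N$ is feasible and has objective value at most $v(\theta)$.

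*Step 4: Part c).* Choose open balls $U_1,U_2,\dots$ with radii tending to zero, such that each point of $X$ lies in infinitely many of them. Put

$$\Theta_i=\{\tilde\theta:St_T(\tilde\theta)\cap U_i\ne\emptyset\},\qquad \hat S_N=\{x^N_{U_i}:i\le N,\ \mathcal B_N\subset\Theta_i\}.$$

The inclusion is a Borel condition, since it says that $\operatorname{dist}(b_N,\mathbb B\setminus\Theta_i)\ge\varepsilon_N$. When it holds, $x^N_{U_i}\in U_i$.

If $U_i$ contains a regular $T$-stationary point, then $\Theta_i$ is a neighbourhood of $\theta$ by Lemma 2.1 b). The index $i$ is then used for all large $N$, which proves the first assertion.

For large $N$, only indices with $\theta\in\Theta_i$ are used. A cluster point arising from one fixed index is $T$-stationary by Step 2. A cluster point arising from indices that tend to infinity lies in $\operatorname{cl}St_T(\theta)$, because the radii tend to zero. ∎

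## 4 Conclusion

When only integrability is assumed, any solution concept that can be estimated consistently can be estimated from the SAA problem alone. In this sense no method improves on SAA, with or without SMPCC-LICQ. For $l\le n$, the constraint qualifications of [19] cannot be weakened by any procedure that finds all regular stationary points, except where stationarity holds for every objective. An interior minimizer that is C- or A-stationary but not M-stationary rules out consistent estimation of minimizers on each of the open classes of Theorem 3.3 that contains its problem.

The hypothesis that does leave room for improvement is integrability. With any prescribed moment beyond the first, all four stationarity concepts can be estimated without a constraint qualification whenever such a point exists. These results concern consistency only. The selections used above need not be computationally efficient, and we make no claim about rates.
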